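\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb C}
\newcommand{\blambda}{{\boldsymbol\lambda}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\bigO}{\mathcal O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{An elementary proof of the Rayleigh quotient error bounds for joint eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint eigenvalues of nearly commuting matrices can be approximated by Rayleigh quotients formed with the eigenvectors of one random linear combination. He, Kressner, and Plestenjak bounded the resulting error at a semisimple joint eigenvalue by expanding perturbed invariant subspaces. We derive their bounds directly from the left and right eigenvalue equations, using no perturbation theory beyond the continuity of eigenvalues. For a family of $d$ matrices, the argument removes a factor $\sqrt d$ from the one-sided bound and a factor $d$ from the failure probability. It also establishes the two-sided bound when the condition numbers of the perturbed eigenvalues are unbounded, a case in which an intermediate estimate of the original proof can fail.
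\end{abstract}

\section{Introduction}\label{sec:intro}

Consider pairwise commuting matrices $A_1,\ldots,A_d\in\CC^{n\times n}$. A single similarity transformation makes all of them upper triangular \cite[Theorem 2.3.3]{HJ}, and collecting their $j$th diagonal entries gives the \emph{joint eigenvalue} $\blambda^{(j)}\in\CC^d$ of the family $\mathcal A=\{A_1,\ldots,A_d\}$. When only perturbed matrices $\widetilde A_k=A_k+\epsilon E_k$ are available, one can draw a random unit vector $\mu\in\CC^d$, compute eigenvectors of
\[
\widetilde A(\mu)=\mu_1\widetilde A_1+\cdots+\mu_d\widetilde A_d,
\]
and insert them into one- or two-sided Rayleigh quotients of each $\widetilde A_k$.

Random linear combinations have been used, among others, for polynomial systems \cite{CGT} and exponential sums \cite{EKPR}, and their robustness for symmetric families is studied in \cite{HK}. For general families, the error analysis is due to He, Kressner, and Plestenjak \cite{HKP}. Their main result is the deterministic bound \cite[Theorem 4.2]{HKP}, together with its probabilistic form \cite[Theorem 4.5]{HKP}. Their proof takes a perturbation expansion for invariant subspaces from \cite{KK}, transfers it to left and right eigenspaces, and relates the resulting bases to the computed eigenvectors by a change of basis. It then estimates the $d$ error components separately. We know of no other proof; the recent survey \cite{EKN} also refers to \cite{HKP} for nonsymmetric families.

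In this work, we prove both theorems by looking at one eigenvalue of $\widetilde A(\mu)$ at a time. No perturbed invariant subspace is constructed or expanded, and so there is no change of basis to control.

Several ingredients are known. Bounding part of an eigenvector by one block row of the eigenvalue equation is a classical device in the spirit of Davis and Kahan \cite{DK}. It is used systematically by Nakatsukasa \cite{N12,N20}; see also \cite[Section 5]{HN} for eigenvectors near a multiple eigenvalue. That a two-sided Rayleigh quotient multiplies the errors of its two vectors goes back to Ostrowski; see \cite{P}. The probabilistic step follows \cite{EKPR,HK,HKP}. Our contribution is the direct route from these ideas to the bounds of \cite{HKP}, including a short argument that makes the two-sided remainder independent of the perturbed condition number.

Section~\ref{sec:prelim} recalls the block diagonal form of a commuting family, and Section~\ref{sec:RQ} defines the Rayleigh quotients. The proof itself is in Section~\ref{sec:structural}. Section~\ref{sec:prob} treats random $\mu$, and Section~\ref{sec:comp} discusses the componentwise estimates of \cite{HKP}.

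\section{Preliminaries}\label{sec:prelim}

For any $d$-tuple of matrices or scalars $Z_1,\ldots,Z_d$, we write $Z(\mu)=\sum_k\mu_kZ_k$. The triangular form gives
\begin{equation}\label{eq:charpoly}
\det(zI-A(\mu))=\prod_{j=1}^n\big(z-\mu^T\blambda^{(j)}\big),
\end{equation}
which also shows that the joint eigenvalues do not depend on the triangularizing similarity.

Throughout, $\blambda=(\lambda_1,\ldots,\lambda_d)^T$ is a \emph{semisimple} joint eigenvalue of multiplicity $p$. This means that it occurs exactly $p$ times, say $\blambda=\blambda^{(1)}=\cdots=\blambda^{(p)}$, and that its common eigenspace $\bigcap_k\ker(A_k-\lambda_kI)$ has dimension $p$. As in \cite{HKP}, let
\begin{equation}\label{eq:dmu}
d(\mu)=\min_{j>p}\frac{|\mu^T(\blambda^{(j)}-\blambda)|}{\|\blambda^{(j)}-\blambda\|_2},
\end{equation}
with $d(\mu)=\infty$ if $p=n$. The error bounds are stated in terms of the following decomposition \cite[Lemma 2.3]{HKP}, which we prove to keep the paper self-contained.

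\begin{lemma}\label{lem:block}
There are $n\times n$ matrices $X=[X_1\ X_2]$ and $Y=[Y_1\ Y_2]$, and square matrices $B_k$ of order $n-p$, such that
\begin{equation}\label{eq:block}
X_1^*X_1=I_p,\qquad Y^*X=I_n,\qquad
Y^*(A_k-\lambda_kI)X=\begin{bmatrix}0&0\\0&B_k\end{bmatrix},\quad k=1,\ldots,d.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\mu$ with $d(\mu)>0$, which only excludes finitely many hyperplanes, and put $N=A(\mu)-\lambda(\mu)I$. By \eqref{eq:charpoly}, $\dim\ker N^2\le p$. Hence $\ker N$ and $\ker N^2$ both equal the common eigenspace, and $\CC^n=\ker N\oplus\operatorname{range}N$. Each $A_k$ commutes with $N$ and thus leaves its range invariant. Take an orthonormal basis $X_1$ of the kernel, a basis $X_2$ of the range, and $Y=X^{-*}$.
\end{proof}

From now on, $X,Y$ is any pair satisfying \eqref{eq:block}, so that
\begin{equation}\label{eq:factor}
A_k-\lambda_kI=X_2B_kY_2^*,\qquad Y_2^*X_2=I_{n-p}.
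\end{equation}
The eigenvalues of $B(\mu)$ are $\mu^T(\blambda^{(j)}-\blambda)$ for $j>p$. Therefore $d(\mu)>0$ holds exactly when $B(\mu)$ is invertible, which is the condition imposed on $\mu$ in \cite{HKP}.

\section{Rayleigh quotients}\label{sec:RQ}

Let $\|\mu\|_2=1$ and $d(\mu)>0$, and let
\[
\widetilde A_k=A_k+\epsilon E_k,\qquad \epsilon>0,\qquad \|E_1\|_F^2+\cdots+\|E_d\|_F^2=1.
\]
By the Cauchy--Schwarz inequality, $f:=\|E(\mu)\|_F\le1$. Let $\lambda(\mu)+\theta$ be any of the $p$ eigenvalues of $\widetilde A(\mu)$ nearest to $\lambda(\mu)$, with right and left eigenvectors $x,y$ such that
\[
\|x\|_2=1,\qquad y^*x=1.
\]
Each pair $\widetilde x_i,\widetilde y_i$ in \cite[Theorem 4.2]{HKP} is of this kind. The \emph{one-sided} and \emph{two-sided Rayleigh quotients} are
\[
\widetilde\blambda_{\mathrm{RQ1}}=\big(x^*\widetilde A_kx\big)_{k=1}^d,\qquad
\widetilde\blambda_{\mathrm{RQ2}}=\big(y^*\widetilde A_kx\big)_{k=1}^d.
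\]
Put $w=x$ in the first case and $w=y$ in the second. By \eqref{eq:factor}, the error $r=\widetilde\blambda-\blambda$ is exactly
\begin{equation}\label{eq:error}
r=\epsilon a+b,\qquad a_k=w^*E_kx,\qquad b_k=(X_2^*w)^*B_k\,(Y_2^*x).
\end{equation}
Note that $\|a\|_2\le\|w\|_2$. If $p=n$, then $b=0$ and all error bounds below are immediate, so we assume $p<n$.

\section{Rayleigh quotient approximation error}\label{sec:main}

Estimates involving $\bigO(\cdot)$ hold for $0<\epsilon\le\epsilon_0$. The threshold $\epsilon_0$ and the implied constants depend only on $\mathcal A$, $\blambda$, $X$, and $\mu$. In particular, they do not depend on $E_1,\ldots,E_d$ or on $x,y$.

\subsection{Structural bounds}\label{sec:structural}

The vectors that make up $b$ in \eqref{eq:error} are controlled by the eigenvalue equations.

\begin{lemma}\label{lem:components}
In the setting of Section~\ref{sec:RQ}, let $u=Y_2^*x$ and $v=X_2^*y$. Then
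\begin{align}
\|u\|_2&=\bigO(f\epsilon), & \|v\|_2&=\bigO(f\epsilon\|y\|_2),\label{eq:uv}\\
|\theta|&=\bigO(\epsilon), & \|B(\mu)u\|_2&\le\|Y_2\|_2\,\epsilon+\bigO(\epsilon^2).\label{eq:theta}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, the eigenvalue equations read
\begin{equation}\label{eq:eig}
\theta x=X_2B(\mu)u+\epsilon E(\mu)x,\qquad
\theta y^*=v^*B(\mu)Y_2^*+\epsilon y^*E(\mu).
\end{equation}
Multiplying the first by $Y_2^*$ and the second by $X_2$ gives
\begin{equation}\label{eq:rows}
(B(\mu)-\theta I)u=-\epsilon Y_2^*E(\mu)x,\qquad
v^*(B(\mu)-\theta I)=-\epsilon y^*E(\mu)X_2.
\end{equation}
Since $\lambda(\mu)$ is a $p$-fold eigenvalue of $A(\mu)$ and $\|\widetilde A(\mu)-A(\mu)\|_F\le\epsilon$, continuity of eigenvalues gives $|\theta|\le\sigma_{\min}(B(\mu))/2$ for small $\epsilon$. Then $\|(B(\mu)-\theta I)^{-1}\|_2\le2/\sigma_{\min}(B(\mu))$, and \eqref{eq:rows} yields \eqref{eq:uv}. Taking norms in the first equation of \eqref{eq:eig} now gives $|\theta|=\bigO(\epsilon)$. Finally, $B(\mu)u=-\epsilon Y_2^*E(\mu)x+\theta u$ with $\|\theta u\|_2=\bigO(\epsilon^2)$.
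\end{proof}

The next theorem is \cite[Theorem 4.2]{HKP}, except that the fraction in \eqref{eq:RQ1} carries an additional factor $\sqrt d$ there.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:RQ}, the following bounds hold.
\begin{enumerate}
\item[1)] For the two-sided Rayleigh quotient,
\begin{equation}\label{eq:RQ2}
\|\widetilde\blambda_{\mathrm{RQ2}}-\blambda\|_2\le\|y\|_2\,\epsilon+\bigO(\epsilon^2).
\end{equation}
\item[2)] If, in addition, all matrices $Y^*A_kX$ are diagonal, then
\begin{equation}\label{eq:RQ1}
\|\widetilde\blambda_{\mathrm{RQ1}}-\blambda\|_2\le
\Big(1+\frac{\|X_2\|_2\|Y_2\|_2}{d(\mu)}\Big)\epsilon+\bigO(\epsilon^2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1) Take $w=y$ in \eqref{eq:error}. Then $b_k=v^*B_ku$, so \eqref{eq:uv} gives a constant $c>0$ with
\[
\|b\|_2\le cf^2\epsilon^2\|y\|_2.
\]
This already proves \eqref{eq:RQ2} when $\|y\|_2$ stays bounded.

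To cover every $y$, we use that one component of the error is small regardless of $\|y\|_2$, namely $\mu^Tr=y^*\widetilde A(\mu)x-\lambda(\mu)=\theta$, and split off a fraction $t$ of it. Let $\epsilon$ be so small that $t:=2c\epsilon\le1$, and put $W=I_d-t\bar\mu\mu^T$. Then $\|W\|_2\le1$ and $r=Wr+t\theta\bar\mu$. The entries of $Wa$ are $y^*\big(E_k-t\bar\mu_kE(\mu)\big)x$, and
\[
\sum_{k=1}^d\|E_k-t\bar\mu_kE(\mu)\|_F^2=1-2tf^2+t^2f^2\le1-tf^2\le(1-cf^2\epsilon)^2.
\]
Consequently,
\begin{align*}
\|r\|_2&\le\epsilon\|Wa\|_2+\|b\|_2+t|\theta|\\
&\le\epsilon(1-cf^2\epsilon)\|y\|_2+cf^2\epsilon^2\|y\|_2+2c\epsilon|\theta|
=\|y\|_2\,\epsilon+2c\epsilon|\theta|,
\end{align*}
and $|\theta|=\bigO(\epsilon)$ by \eqref{eq:theta}.

2) Take $w=x$ in \eqref{eq:error}, so that $\|a\|_2\le1$, and put $z=X_2^*x$. With entries indexed by $j>p$, we have $B_k=\operatorname{diag}(\lambda_k^{(j)}-\lambda_k)$ and hence $b=\sum_{j>p}\bar z_ju_j(\blambda^{(j)}-\blambda)$. By \eqref{eq:dmu} and the Cauchy--Schwarz inequality,
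\[
\|b\|_2\le\frac1{d(\mu)}\sum_{j>p}|z_j|\,\big|\mu^T(\blambda^{(j)}-\blambda)\,u_j\big|
\le\frac{\|X_2\|_2\,\|B(\mu)u\|_2}{d(\mu)}.
\]
Inserting \eqref{eq:theta} gives \eqref{eq:RQ1}.
\end{proof}

Part 2) never uses $y$, so it also applies when the perturbed eigenvalue is defective. Moreover, for $w=x$ the vector $b$ in \eqref{eq:error} is bounded independently of $\epsilon$. After enlarging the constant in the remainder, \eqref{eq:RQ1} therefore holds for all $\epsilon>0$.

\subsection{A probabilistic bound for the one-sided quotient}\label{sec:prob}

We now obtain \cite[Theorem 4.5]{HKP}, with its failure probability divided by $d$. As there, the constant in the remainder may depend on the drawn vector $\mu$.

\begin{theorem}\label{thm:prob}
Let $d\ge2$, let all $Y^*A_kX$ be diagonal, and let $\mu$ be uniformly distributed on the unit sphere of $\CC^d$. For every $R>0$,
\[
\Prob\Big(\|\widetilde\blambda_{\mathrm{RQ1}}-\blambda\|_2\le
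\big(1+\|X_2\|_2\|Y_2\|_2R\big)\epsilon+\bigO(\epsilon^2)\Big)\ge1-\frac{(n-p)(d-1)}{R^2}.
\]
\end{theorem}

\begin{proof}
We may assume $R>1$ and put $s=R^{-2}$. Write $\mu=g/\|g\|_2$ with a standard complex Gaussian vector $g$. The $|g_k|^2$ are independent exponential variables of mean one, so
\[
\Prob(|\mu_1|^2\ge s)=\mathbb E\exp\Big(-\frac{s}{1-s}\sum_{k=2}^d|g_k|^2\Big)=(1-s)^{d-1}\ge1-(d-1)s.
\]
By unitary invariance, each of the $n-p$ quotients in \eqref{eq:dmu} is distributed as $|\mu_1|$. The union bound gives $d(\mu)\ge1/R$ with probability at least $1-(n-p)(d-1)s$. On this event, \eqref{eq:RQ1} gives the claimed bound for all $p$ eigenvalues at once.
\end{proof}

The restriction $d\ge2$ is implicit in \cite{HKP}, whose Lemma 4.3 divides by $\sqrt{d-1}$. For $d=1$ one has $d(\mu)=1$, and the error bound holds surely for $R\ge1$.

\subsection{On componentwise bounds for semisimple eigenvalues}\label{sec:comp}

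Inserting Lemma~\ref{lem:components} into a single entry of \eqref{eq:error} gives, without any diagonalizability assumption,
\begin{align}
|x^*\widetilde A_kx-\lambda_k|&\le\big(\|E_k\|_2+\|X_2\|_2\|Y_2\|_2\|B_kB(\mu)^{-1}\|_2\big)\epsilon+\bigO(\epsilon^2),\notag\\
|y^*\widetilde A_kx-\lambda_k|&\le\|y\|_2\|E_k\|_2\,\epsilon+\bigO(\|y\|_2\,\epsilon^2).\label{eq:comp}
\end{align}
These are the estimates of \cite[Lemma 4.1]{HKP}, except that the remainder in \eqref{eq:comp} is given there as $\bigO(\epsilon^2)$. The two versions agree when $\|y\|_2$ stays bounded as $\epsilon\to0$, in particular for $p=1$. In general they do not, as the following example shows.

\begin{example}\label{ex:comp}
Let $A_1=A_2=\operatorname{diag}(0,0,1)$, so that $\blambda=0$ is semisimple with $p=2$, and let
\[
E_1=\frac1{\sqrt3}\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\qquad E_2=0.
\]
For any unit vector $\mu$ with $\mu_1\ne0$ and $\mu_1+\mu_2\ne0$, we have $d(\mu)>0$ and
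\[
\frac{\widetilde A(\mu)}{\mu_1+\mu_2}=\begin{bmatrix}0&\delta&0\\0&0&\delta\\\delta&0&1\end{bmatrix},
\qquad\delta=\frac{\mu_1\epsilon}{\sqrt3\,(\mu_1+\mu_2)}.
\]
The eigenvalues $\tau$ of this matrix solve $\tau^2(\tau-1)=\delta^3$. For small $\epsilon>0$ they are simple, and the two near zero satisfy $|\tau|\sim|\delta|^{3/2}$. The column $[\delta^2\ \ \delta\tau\ \ \tau^2]^T$ and the row $[\delta\tau\ \ \delta^2\ \ \tau^2]$ are right and left eigenvectors, with product $2\delta^3\tau+\tau^4=\tau^3(3\tau-2)$. After normalization,
\[
\|y\|_2\sim\tfrac12|\delta|^{-1/2},\qquad
|y^*\widetilde A_2x-\lambda_2|=\Big|\frac{\tau}{3\tau-2}\Big|\sim\tfrac12|\delta|^{3/2}.
\]
Thus the second error component has exact order $\epsilon^{3/2}$, although $E_2=0$.
\end{example}

The proof in \cite{HKP} absorbs the inverse of its change of basis $C_1$ into the remainder, and this inverse need not stay bounded; its possible growth is discussed in \cite[Section 4.3]{HKP}. Theorem~\ref{thm:main} shows that the normwise bound \eqref{eq:RQ2} is nevertheless true as stated. The matrix $W$ in our proof is needed only for this case.

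\section{Conclusions}\label{sec:conc}

The Rayleigh quotient error bounds of He, Kressner, and Plestenjak follow from the exact error formula \eqref{eq:error} and the two block equations \eqref{eq:rows}. Besides dispensing with invariant subspace perturbation theory, this argument improves the dependence on the number of matrices. It also gives remainders that are uniform in the direction of the perturbation and in the choice of eigenvectors.

\end{document}
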